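# A One-Mixture Proof for Learning to Commit

Claude

*Autonomous unpublished manuscript*

## 1 Commitment under an estimated follower utility

Consider a Stackelberg game with utility matrices $A,B\in[0,1]^{m\times n}$, where $n\ge 2$. The leader (she) commits to a probability row vector $x$ over her $m$ actions. The follower (he) answers with an action $j$ that maximizes $xBe_j$, breaking ties in her favor, and she receives $U(x)=xAe_j$. A strong Stackelberg equilibrium (SSE) is a maximizer $x^*$ of $U$ together with its response $j^*$. We write $U^*=U(x^*)$ and call $x$ an $\alpha$-SSE if $U(x)\ge U^*-\alpha$.

The inducibility gaps record how strongly the leader can make the follower prefer each action:

$$\Delta_j^B\equiv\max_x\min_{k\ne j}\,xB(e_j-e_k),\qquad \Delta^B\equiv\min_{j\in[n]}\Delta_j^B .$$

The leader knows $A$, an error bound $\epsilon\ge0$, and a matrix $\bar B$ with $\|\bar B-B\|_1\le\epsilon$. Here $\|\cdot\|_1$ is the sum of the absolute values of the entries.

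| | column 1 | column 2 |
|---|---|---|
| row 1 | $(1,0)$ | $(0,s)$ |
| row 2 | $(0,d)$ | $(0,0)$ |
| row 3 | $(0,0)$ | $(0,d)$ |

Table 1: the game $(A,B_s)$, for $0\le s<d\le1$. The leader chooses the row, and her payoff is listed first.

She cannot simply trust the estimate. In Table 1, the estimate $B_0$ tells her to play row 1. If the truth is $B_s$ for a tiny $s>0$, this earns $0$, although she could earn almost $1$. So the question is, *how much must the leader give up to be safe against the error?*

[MARL, Theorem 1] states that an $8\epsilon/\Delta^B$-SSE can be found when $\Delta^B>4\epsilon$. Its proof repairs the SSE of the estimated game with one mixture of strategies, compares the two games with a second mixture, and shows that their gaps are close. [WSFX22, Theorem 1] proves a version of this result along the same lines, with three lemmas. [GHWX23, Corollary 2] learns an approximate SSE by way of robust Stackelberg equilibria, in which the follower may respond suboptimally. We give a proof with one mixture and no lemmas. It yields a $2\epsilon/\Delta^B$-SSE when $\Delta^B>2\epsilon$, and we show that the constant $2$ cannot be lowered.

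The ingredients are known. [CS06] computes an SSE with one linear program per follower action. Mixing an SSE with a strategy that strictly induces its response is a standard device [vSZ10, DSS19], and our calculation for the mixture is the one made for a known game in [GHWX23, Theorem 1]. Tightening constraints and then mixing with a strictly feasible point is also standard in constrained learning [ZJ22, CMDP26]. [ZIX21] optimizes pessimistically in persuasion, and [MARL, Section 3.2] itself proposes a pessimistic program, without analysis, for a different feedback model. Our contribution is to observe that such a program proves the theorem directly, with the optimal constant.

## 2 A simpler proof: Committing with a margin

Fix a margin $\tau\ge\epsilon$. The leader considers only pairs $(x,j)$ in which $j$ wins by at least $\tau$ under the estimate, and takes the best one:

$$\begin{aligned}\max_{x,\,j}\quad & xAe_j\\ s.t.\quad & x\bar B(e_j-e_k)\ge\tau\qquad\forall k\ne j .\end{aligned}\tag{$P_\tau$}$$

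This amounts to $n$ linear programs over the simplex, one for each $j$. None of them involves $B$ or any gap.

**Theorem 1.** *Let $\|\bar B-B\|_1\le\epsilon\le\tau$, and let $(x^*,j^*)$ be an SSE of $(A,B)$ with $\Delta\equiv\Delta^B_{j^*}>\tau+\epsilon$. Then $(P_\tau)$ is feasible. For every optimal solution $(\bar x,\bar j)$, the action $\bar j$ is a best response to $\bar x$ under $B$, by a margin of at least $\tau-\epsilon$, and*

$$\bar xAe_{\bar j}\ \ge\ \Big(1-\frac{\tau+\epsilon}{\Delta}\Big)U^* .$$

*Proof.* For any strategy $x$ and any $j\ne k$,

$$|x(\bar B-B)(e_j-e_k)|\le\epsilon, \tag{1}$$

because the expression combines distinct entries of $\bar B-B$ with coefficients in $[-1,1]$. So in every feasible pair $(x,j)$, the action $j$ wins under $B$ by at least $\tau-\epsilon\ge0$.

Let $y$ attain the gap $\Delta^B_{j^*}$, and put $z=(1-\lambda)x^*+\lambda y$ with $\lambda=(\tau+\epsilon)/\Delta\in[0,1)$. For every $k\ne j^*$,

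$$z\bar B(e_{j^*}-e_k)\ \ge\ zB(e_{j^*}-e_k)-\epsilon\ \ge\ \lambda\Delta-\epsilon\ =\ \tau .$$

The first inequality is (1). The second holds because, under $B$, the action $j^*$ wins by at least $0$ at $x^*$ and by at least $\Delta$ at $y$. Hence $(z,j^*)$ is feasible. Optimality and $A\ge0$ now give $\bar xAe_{\bar j}\ge zAe_{j^*}\ge(1-\lambda)U^*$. $\square$

Since $\Delta\ge\Delta^B$ and $U^*\le1$, either of the following choices gives [MARL, Theorem 1] in full.

1. With $\tau=\epsilon$, the output is a $2\epsilon/\Delta^B$-SSE whenever $\Delta^B>2\epsilon$.

2. With $\tau=3\epsilon$, the output earns at least $(1-4\epsilon/\Delta^B)U^*$ under the original hypothesis $\Delta^B>4\epsilon$. The argument in [MARL] gives the square of this factor. This choice also keeps the margin $2\epsilon$ displayed in the proof of Claim 1 there. For $\epsilon>0$ the response is therefore unique, and the guarantee holds under every tie-breaking rule.

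The proof is short because the mixture $z$ is only a witness of feasibility. The leader never computes it, so it may be built from the unknown true game. In [MARL] and [WSFX22] the output itself is a mixture, built from the estimate. Those proofs must then relate the estimated gap to the true gap, and the estimated SSE value to the true SSE value. Neither estimated quantity appears above. Compared with [GHWX23], we keep the mixture calculation, but need no approximate best-response sets, no robust equilibrium, and no theorem on learning that equilibrium. Note also that only the gap of $j^*$ is used, so the follower's other actions may be dominated.

### 2.1 The noisy setting: sample the follower's utility

The proof uses the estimate only through (1), which also holds when every entry of $\bar B-B$ is at most $\epsilon/2$ in absolute value. This gives a high-probability form of the regret corollary in [MARL].

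Following [BJWX21], let the learner query any pair $(i,j)$ and observe an independent sample in $[0,1]$ with mean $B_{ij}$. We still take $A$ to be known. A round spent on a query incurs regret at most $1$, and a round spent committing to $x$ incurs regret $U^*-U(x)$.

**Corollary 1.1.** *Suppose $\Delta^B>0$. For every horizon $T$ and $\delta\in(0,1)$, an explore-then-commit algorithm that does not know $\Delta^B$ has, with probability at least $1-\delta$, regret at most*

$$mn\lceil T^{2/3}\rceil+\frac{2\sqrt{2\ln(2mn/\delta)}}{\Delta^B}\,T^{2/3}.$$

*Proof.* Query each pair $N=\lceil T^{2/3}\rceil$ times, at a total cost of at most $mnN$. If the horizon ends during this phase, we are done. Otherwise let $\bar B$ hold the sample means, and set $\epsilon=\sqrt{2\ln(2mn/\delta)/N}$. Commit to a solution of $(P_\epsilon)$, or to any strategy if it is infeasible.

By Hoeffding's inequality, a given entry has error above $\epsilon/2$ with probability at most $2e^{-N\epsilon^2/2}=\delta/(mn)$. So (1) holds with probability at least $1-\delta$. On this event each remaining round costs at most $2\epsilon/\Delta^B$. This follows from the proof of Theorem 1 if $\Delta^B>2\epsilon$, and from $U^*\le1$ otherwise. Summing over at most $T$ rounds gives the bound. $\square$

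### 2.2 The worst case: the constant 2 is optimal

We return to Table 1. Nothing here is needed for Theorem 1.

**Claim 1.** *Let $0<2\epsilon<d\le1$. For every algorithm, possibly randomized, that maps $(A,\bar B,\epsilon)$ to a leader strategy $x$, there is a $3\times2$ instance with $\Delta^B=d$ and $\|\bar B-B\|_1=\epsilon$ on which*

$$U^*-\mathbf E\,[U(x)]\ \ge\ \frac{2\epsilon}{d}\Big(1+\frac{2\epsilon}{d}\Big)^{-2}.$$

*Proof.* In the game $(A,B_s)$, both follower actions have gap $d$. Column 1 is a best response exactly when $dx_2\ge sx_1+dx_3$. The leader then earns $x_1$, and otherwise she earns $0$. The condition forces $x_1\le d/(d+s)$, and equality is attainable with $x_3=0$. Thus $U^*=d/(d+s)$.

Give the algorithm $\bar B=B_\epsilon$, which is at distance $\epsilon$ from both $B_0$ and $B_{2\epsilon}$. Let $q=d/(d+2\epsilon)$ and $p=\mathbf{Pr}(x_1>q)$. The expected loss is at least $pq$ under $B_{2\epsilon}$, and at least $(1-p)(1-q)$ under $B_0$. Either $p\ge1-q$ or $1-p>q$, so one of these losses is at least $q(1-q)$, which is the stated bound. $\square$

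Letting $\epsilon/d\to0$ shows that no algorithm can always find a $c\epsilon/\Delta^B$-SSE for a constant $c<2$. Theorem 1 and Claim 1 still differ at order $(\epsilon/\Delta^B)^2$. What is the exact worst-case loss?

## References

[BJWX21] Yu Bai, Chi Jin, Huan Wang, and Caiming Xiong. Sample-efficient learning of Stackelberg equilibria in general-sum games. *arXiv preprint arXiv:2102.11494*, 2021.

[CMDP26] A minimax theory for strictly feasible reinforcement learning in factored CMDPs. *arXiv preprint arXiv:2612.09261*, 2026.

[CS06] Vincent Conitzer and Tuomas Sandholm. Computing the optimal strategy to commit to. In *ACM Conference on Electronic Commerce*, 2006.

[DSS19] Yuan Deng, Jon Schneider, and Balasubramanian Sivan. Strategizing against no-regret learners. *arXiv preprint arXiv:1909.13861*, 2019.

[GHWX23] Jiarui Gan, Minbiao Han, Jibang Wu, and Haifeng Xu. Robust Stackelberg equilibria. *arXiv preprint arXiv:2304.14990*, 2023.

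[MARL] MARL in Persuasion Game. Unsigned preprint.

[vSZ10] Bernhard von Stengel and Shmuel Zamir. Leadership games with convex strategy sets. *Games and Economic Behavior*, 69(2):446–457, 2010.

[WSFX22] Jibang Wu, Weiran Shen, Fei Fang, and Haifeng Xu. Inverse game theory for Stackelberg games: the blessing of bounded rationality. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2210.01380.

[ZIX21] You Zu, Krishnamurthy Iyer, and Haifeng Xu. Learning to persuade on the fly: Robustness against ignorance. *arXiv preprint arXiv:2102.10156*, 2021.

[ZJ22] Xingyu Zhou and Bo Ji. On kernelized multi-armed bandits with constraints. *arXiv preprint arXiv:2203.15589*, 2022.
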